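# Multi-Product Newsvendor Problems with φ-Divergences: When the Optimal Orders Interpolate, Move Monotonically, and Stabilize

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahimian, Bayraksan, and Homem-de-Mello solved the distributionally robust newsvendor problem for one product and the variation distance. Their optimal order lies between the risk-neutral and robust orders, is monotone in the level of robustness, and equals the robust order from a critical level onward. We extend this result to any number $n$ of products with dependent demands and a positive joint density. We also allow any $\phi$-divergence whose generator is finite on $(0,\infty)$ and not affine near $1$.

We prove that the optimal order vector is unique, and we characterize it. We then determine, for each of the three properties, exactly which pairs $(\phi,n)$ guarantee it. The first is guaranteed if and only if $\phi$ is affine on $[1,\infty)$. The second is guaranteed if and only if either $n=1$ and $\phi$ is affine on $[1,\infty)$, or $n=2$ and the divergence is a multiple of the variation distance. For V-shaped costs and continuous positive densities on a bounded box, the third is guaranteed if and only if $\int_1^\infty(\phi'(\infty)-\phi'(t))^n\,dt<\infty$. For the variation distance we obtain the exact critical level for every $n$. If the demands are also pairwise independent, we give closed-form service levels whose total squared error is bounded independently of $n$.

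## 1 Introduction

A newsvendor who distrusts a demand forecast can minimize the largest expected cost over a ball of distributions around it. The radius of the ball is the *level of robustness*. Radius zero gives the risk-neutral model of stochastic programming, and the largest radius gives the worst-case model of robust optimization. The radius is seldom known in advance, so it is important to understand how the decision depends on it.

Rahimian et al. (2017, Theorem 1) answer this question for a single product and a variation-distance ball. Their formula for the optimal order has three consequences:

- The order *interpolates*: it lies between the risk-neutral and robust orders.
- It is *monotone* in the level of robustness.
- It *stabilizes* at the robust order before the ball contains all distributions.

These properties are useful in practice. The first brackets the decision by two easily computed quantities. The second allows the radius to be calibrated through the decision. The third identifies a radius beyond which additional caution changes nothing.

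Rahimian et al. name several products and general $\phi$-divergences as directions for further work. We extend their theorem in both directions at once and find the exact range of validity of each of its three conclusions.

### 1.1 The Setting

We consider one period and $n$ products. Each product may have any of the cost structures allowed by Rahimian et al. (2017). The nominal demands have a joint density that is positive on a box, and their dependence is otherwise arbitrary. The ambiguity set is a single $\phi$-divergence ball around the joint distribution. The problem therefore does not separate by product, although the costs are additive.

### 1.2 Contributions and Summary of Main Results

The following results hold under Assumptions (A1)–(A3) of Section 2.

(i) *Analysis of the optimal solution.* The optimal order vector is unique and is characterized by a system of weighted critical-ratio conditions (Theorem 1). For one product and the variation distance, the system gives the formulas of Rahimian et al. (2017). For many pairwise independent products and the variation distance, it gives closed-form service levels with root-mean-square error $O(n^{-1/2})$ at each fixed radius (Corollary 1).

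(ii) *The critical level of robustness.* If $\phi'(\infty)$ is finite and an integrability condition holds, we compute a level from which the robust order is optimal (Theorem 2). If $\phi$ is affine on $[1,\infty)$, as it is for the variation distance, these conditions are automatic and the level is exact for every $n$.

(iii) *Classification of the solution paths.* We give necessary and sufficient conditions on $(\phi,n)$ for each of the three properties to be guaranteed (Theorem 3). Up to scaling, the variation distance is the only divergence that guarantees monotone orders for two products. No divergence does so for three. For V-shaped costs and continuous positive densities on a bounded box, stabilization is guaranteed under the Burg entropy exactly when $n\ge2$, and under the Hellinger distance exactly when $n\ge3$.

### 1.3 Literature Review

The distributionally robust newsvendor originates with Scarf (1958), who used moment information. Hanasusanto et al. (2015) study a multi-item model of this kind. Liu et al. (2024) add misspecification to a mean–variance model, with the variation distance as one way to measure it.

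Among distance-based models, the closest work is Rahimian et al. (2017); see also Rahimian et al. (2019). We take from it the cost function, the three cost conditions, and the notion of a critical level. It builds on the representation of the variation-distance objective by Jiang and Guan (2018). Ben-Tal et al. (2013) derive tractable reformulations for general $\phi$-divergences and apply them numerically to a multi-item newsvendor. Wang et al. (2016) use the Burg entropy. Gotoh et al. (2020) compute the sensitivity of the worst-case cost at small radii. Our subject is the decision over the whole range of radii.

For a fixed decision, the form of the worst-case distribution is known; see Breuer and Csiszár (2016). Lemma 3 below is a version of this result and is not claimed as new. Bayraksan and Love (2015) classify divergences by their ability to suppress scenarios and to create new ones. Csiszár and Breuer (2015) identify a critical radius beyond which a worst-case density ceases to exist. That the existence of optimal densities can depend on the dimension is known in maximum entropy estimation (Borwein and Lewis, 1993). Our stabilization criterion links these phenomena to the optimal order.

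In the risk-averse literature, Gotoh and Takano (2007) solve the single-product problem under Conditional Value-at-Risk. Choi et al. (2011) treat several products under law-invariant coherent risk measures. They prove monotonicity in risk aversion for identical products with independent demands, and they derive approximations for large portfolios. Corollary 1 is in the spirit of those approximations. Our interpolation and monotonicity results allow different products, dependent demands, and shortage costs. We are not aware of an earlier classification of the kind in Theorem 3.

### 1.4 Organization

Section 2 states the model. Section 3 characterizes the optimal solution and the critical level. Section 4 classifies the solution paths, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

The demand $\xi_i$ for product $i$ lies in a closed interval $\Omega_i$ with endpoints $0\le\underline\xi_i<\bar\xi_i\le\infty$. Put $\Omega=\prod_{i=1}^n\Omega_i$. An order vector $x$ costs

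$$h(x,\xi)=\sum_{i=1}^n\big[W_i(x_i-\xi_i)_++U_i(\xi_i-x_i)_+-V_i\xi_i\big].$$

We write $a_i=W_i+V_i$, $b_i=U_i-V_i$, and $Q_i=U_i/(U_i+W_i)$. The nominal distribution $\mathbb P_0$ has marginal distribution functions $F_i$. The symbol $\mathbb E$ without a subscript refers to $\mathbb P_0$, and $\mathbb E[Z;E]$ means $\mathbb E[Z\mathbf 1_E]$. The *risk-neutral order* is $x_i^{\rm neut}=F_i^{-1}(Q_i)$.

Let $\phi$ be convex on $[0,\infty)$ with $\phi(1)=0$, and set $\phi=\infty$ on the negative axis. Let $\phi'$ be its right derivative, and put $c=\phi'(\infty)\in(-\infty,\infty]$. Decompose a distribution on $\Omega$ as $\mathbb P=Z\mathbb P_0+\mathbb P_s$, with $\mathbb P_s$ singular with respect to $\mathbb P_0$. Its divergence from $\mathbb P_0$ is

$$I(\mathbb P)=\mathbb E\phi(Z)+c\,\mathbb P_s(\Omega),$$

where $\infty\cdot0=0$. With $\mathcal P_\gamma=\{\mathbb P:I(\mathbb P)\le\gamma\}$, we study

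$$\min_{x\ge0}\Big\{f_\gamma(x):=\sup_{\mathbb P\in\mathcal P_\gamma}\mathbb E_{\mathbb P}[h(x,\xi)]\Big\}.\tag{DRNV-$\phi$}$$

The largest value of the divergence is $\bar\gamma=\phi(0)+c$, so the nontrivial levels are $0\le\gamma<\bar\gamma$.

### 2.2 Further Assumptions, Conditions, and Examples

**(A1)** Each product has $U_i,W_i>0$ and satisfies one of the following conditions:

- **(C1)** $a_i>0$, $b_i>0$, and $\bar\xi_i<\infty$;
- **(C2)** $b_i\le0$, with $\bar\xi_i=\infty$ allowed;
- **(C3)** $a_i\le0$ and $\bar\xi_i<\infty$.

**(A2)** $\mathbb P_0$ has finite means and a density $p_0$ that is positive almost everywhere on $\Omega$.

**(A3)** $\phi$ is finite on $(0,\infty)$, satisfies $\phi(0)=\phi(0+)$, and is not affine on any neighborhood of $1$.

The last requirement ensures that $\mathcal P_0=\{\mathbb P_0\}$. As a function of demand, a product's cost is V-shaped under (C1), nonincreasing under (C2), and nondecreasing under (C3).

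An *instance* consists of costs and a nominal distribution satisfying (A1) and (A2). It is *regular* if every product satisfies (C1) and $p_0$ is continuous and positive on $\Omega$. A product is *flat* if $a_ib_i=0$. The traditional newsvendor without a shortage penalty is flat.

We call $\phi$ *one-sided* if it is affine on $[1,\infty)$. It is of *variation type* if $\phi(t)=\kappa|t-1|+\kappa'(t-1)$ with $\kappa>0$, so that $I$ is $\kappa$ times the variation distance. For example, $(1-t)_+^2$ is one-sided but not of variation type.

Restricting $\mathcal P_\gamma$ to distributions with densities does not change $f_\gamma$. Indeed, $\phi(t+u)\le\phi(t)+cu$ for $u\ge0$. Singular mass can therefore be spread near a maximizer of $h(x,\cdot)$ without increasing the divergence. Thus $n=1$ and $\phi(t)=|t-1|$ give the model of Rahimian et al. (2017).

## 3 Characterization of Optimal Solution

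### 3.1 Preliminaries

The worst-case cost $M(x)=\max_{\xi\in\Omega}h(x,\xi)$ has a unique minimizer, the *robust order*

$$x_i^{\rm rob}=\begin{cases}(a_i\underline\xi_i+b_i\bar\xi_i)/(a_i+b_i)&\text{under (C1)},\\ \underline\xi_i&\text{under (C2)},\\ \bar\xi_i&\text{under (C3)}.\end{cases}$$

Define the *cost gap* $G_x(\xi)=M(x)-h(x,\xi)\ge0$. Let $G^{\rm rob}$ be the gap at $x^{\rm rob}$.

Suppose that $c<\infty$, and put

$$\tilde\phi(t)=\phi(t)-c(t-1),\qquad \psi(s)=\inf\{t>0:\phi'(t)\ge c-s\}\quad(s>0).$$

The function $\tilde\phi$ is nonincreasing, and it is strictly decreasing on $[0,1]$. Moreover, $I(\mathbb P)=\mathbb E\tilde\phi(Z)$ and $\tilde\phi(0)=\bar\gamma$.

If some product is not flat, set $Z_\lambda=\psi(G^{\rm rob}/\lambda)$. Let $\lambda^{\rm cr}$ be the supremum of the $\lambda>0$ for which

$$\mathbb E[Z_\lambda;\xi_i>x_i^{\rm rob}]\le1-Q_i\quad\text{and}\quad \mathbb E[Z_\lambda;\xi_i<x_i^{\rm rob}]\le Q_i\qquad\text{for all }i.\tag{1}$$

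If all products are flat, let $\rho_i=1-Q_i$ when $b_i=0$ and $\rho_i=Q_i$ when $a_i=0$. Define

$$\gamma^{\rm cr}=\begin{cases}\mathbb E\tilde\phi(Z_{\lambda^{\rm cr}})&\text{if some product is not flat},\\ \tilde\phi(\min_i\rho_i)&\text{if all products are flat}.\end{cases}\tag{2}$$

The first expression is read as $0$ when $\lambda^{\rm cr}=\infty$. The left sides of (1) are nondecreasing in $\lambda$, so finding $\lambda^{\rm cr}$ is a monotone search in one variable.

### 3.2 Optimal Solution and Discussion

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(i) For each $\gamma\ge0$, problem (DRNV-$\phi$) has a unique solution $x_\gamma^*$. Moreover, $x_0^*=x^{\rm neut}$, and $x_\gamma^*\to x^{\rm rob}$ as $\gamma\uparrow\bar\gamma$.*

*(ii) Let $0<\gamma<\bar\gamma$. A vector $x\ne x^{\rm rob}$ is optimal if and only if there are $\lambda>0$, a real $\nu\le c$, and a measurable $Z\ge0$ such that, for all $i$,*

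$$\nu-G_x/\lambda\in\partial\phi(Z)\ \text{a.s.},\qquad \mathbb EZ=1\ \text{unless }\nu=c,\tag{3a}$$

$$\mathbb E\phi(Z)+c(1-\mathbb EZ)=\gamma,\tag{3b}$$

$$\mathbb E[Z;\xi_i>x_i]\le1-Q_i,\quad\text{with equality if }x_i>x_i^{\rm rob},\tag{3c}$$

$$\mathbb E[Z;\xi_i<x_i]\le Q_i,\quad\text{with equality if }x_i<x_i^{\rm rob}.\tag{3d}$$

**Theorem 2.** *Suppose that (A1)–(A3) hold and $c<\infty$.*

*(i) If $\phi$ is one-sided, or if all products are flat, then $\gamma^{\rm cr}<\bar\gamma$, and $x_\gamma^*=x^{\rm rob}$ if and only if $\gamma\ge\gamma^{\rm cr}$.*

*(ii) In the remaining cases, assume that $\mathbb EZ_\lambda<\infty$ for all $\lambda>0$. Then $\gamma^{\rm cr}<\bar\gamma$, and $x_\gamma^*=x^{\rm rob}$ for all $\gamma\ge\gamma^{\rm cr}$. If $\mathbb EZ_{\lambda^{\rm cr}}<1$, no smaller threshold has this property.*

The last proviso fails only when all $2n$ inequalities in (1) are tight at $\lambda^{\rm cr}$.

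**Remark 1.** For $\phi(t)=|t-1|$ we have $\psi(s)=\mathbf 1\{s<2\}$. If some product is not flat, (2) becomes

$$\gamma^{\rm cr}=2\,\mathbb P_0\{G^{\rm rob}\ge2\lambda^{\rm cr}\}.$$

For any instance, conditions (3a) and (3b) reduce to

$$Z=1\text{ on }\{G_x<\tau\},\qquad Z=0\text{ on }\{G_x>\tau\},\qquad 0\le Z\le1,\qquad \mathbb EZ=1-\gamma/2,\tag{4}$$

where $\tau=2\lambda$; see Lemma 4.

**Remark 2.** The formulas of Rahimian et al. (2017, Theorem 1) follow from (4). Let $n=1$, $x^{\rm neut}>x^{\rm rob}$, and $0<\gamma<\gamma^{\rm cr}$. Then $x=x_\gamma^*>x^{\rm rob}$ by Theorem 2 and Lemma 4. Hence $\mathbb E[Z;\xi>x]=1-Q$ and $\mathbb E[Z;\xi<x]=Q-\gamma/2$.

Under (C1), the gap increases up to $x$ and then decreases. So $Z$ vanishes exactly between $F^{-1}(Q-\gamma/2)$ and $F^{-1}(Q)$. The gap equals $\tau$ at both points, which gives

$$x_\gamma^*=\frac{aF^{-1}(Q-\gamma/2)+bF^{-1}(Q)}{a+b}.$$

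Under (C2), the gap increases strictly up to $x$ and is nondecreasing afterwards. So $Z=1$ below $x$, and $x_\gamma^*=F^{-1}(Q-\gamma/2)$. The case $x^{\rm neut}<x^{\rm rob}$, which includes (C3), is symmetric.

We do not obtain an exact quantile formula for several products. Under pairwise independence there is an approximate one, whose total squared error is bounded independently of $n$.

**Corollary 1.** *Suppose that (A1) and (A2) hold, $\phi(t)=|t-1|$, and the demands are pairwise independent under $\mathbb P_0$. For $\varepsilon=\gamma/2\in(0,1)$, put*

$$\hat u_i=\operatorname{median}\Big\{\frac{Q_i-\varepsilon}{1-\varepsilon},\ F_i(x_i^{\rm rob}),\ \frac{Q_i}{1-\varepsilon}\Big\}.$$

*Then*

$$\sum_{i=1}^n\big(F_i(x_{\gamma,i}^*)-\hat u_i\big)^2\le\frac{\varepsilon}{4(1-\varepsilon)}.$$

## 4 Characterization of Solution Paths

### 4.1 Definitions

**Definition 1.** For a given $\phi$, an instance

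- *interpolates* if $x_{\gamma,i}^*$ lies between $x_i^{\rm neut}$ and $x_i^{\rm rob}$ for all $i$ and $\gamma$;
- is *monotone* if $\gamma\mapsto x_{\gamma,i}^*$ is nonincreasing or nondecreasing for each $i$;
- *stabilizes* if there is $\gamma_0<\bar\gamma$ such that $x_\gamma^*=x^{\rm rob}$ for all $\gamma\ge\gamma_0$.

For a vertex $v$ of $\Omega$ in a regular instance, let $O_v$ be the box with opposite corners $v$ and $x^{\rm rob}$, and let $|O_v|$ be its volume. Put

$$\pi_v=\frac{|O_v|\,p_0(v)}{\sum_w|O_w|\,p_0(w)},$$

where the sum runs over all vertices.

### 4.2 Solution Paths of DRNV-φ

**Theorem 3.** *Fix $n\ge1$ and a function $\phi$ satisfying (A3). Consider instances with $n$ products.*

*(i) If $\phi$ is one-sided, every instance interpolates. Otherwise, some regular instance does not.*

*(ii) If $n=1$ and $\phi$ is one-sided, or if $n=2$ and $\phi$ is of variation type, every instance is monotone. For every other pair $(\phi,n)$, some regular instance is not monotone.*

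*(iii) Every regular instance stabilizes if and only if*

$$c<\infty\quad\text{and}\quad\int_1^\infty\big(c-\phi'(t)\big)^n\,dt<\infty.\tag{5}$$

*If (5) fails, a regular instance has $x_\gamma^*\ne x^{\rm rob}$ for all sufficiently large $\gamma<\bar\gamma$, unless*

$$Q_i=\sum_{v:\,v_i=\underline\xi_i}\pi_v\qquad\text{for all }i.\tag{6}$$

Table 1 applies the theorem to several divergences. The theorem of Rahimian et al. (2017) covers $n=1$ in the first row.

**Table 1.** Values of $n$ for which every regular instance has the property.

| Divergence | $\phi(t)$ | Interpolates | Monotone | Stabilizes |
|---|---|---|---|---|
| Variation | $\lvert t-1\rvert$ | all | $n\le2$ | all |
| One-sided quadratic | $(1-t)_+^2$ | all | $n=1$ | all |
| $\chi^2$ | $(t-1)^2/t$ | none | none | all |
| Burg | $t-1-\log t$ | none | none | $n\ge2$ |
| Hellinger | $(\sqrt t-1)^2$ | none | none | $n\ge3$ |
| Kullback–Leibler | $t\log t-t+1$ | none | none | none |
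| Modified $\chi^2$ | $(t-1)^2$ | none | none | none |

**Remark 3.** Under a one-sided divergence, the adversary adds probability only at the costliest demands. If product $i$ is ordered above its robust quantity, those demands leave it overstocked. Its worst-case shortage probability is then at most the nominal one, which explains part (i).

**Remark 4.** The exponent in (5) arises because $\mathbb P_0\{G^{\rm rob}<s\}$ is of order $s^n$ for small $s$. Condition (5) decides whether a worst-case distribution can have atoms at the vertices of $\Omega$. At the robust order all vertices are equally costly. The atoms can therefore be arranged to meet all $n$ critical ratios at once.

## 5 Conclusions and Future Research

The three conclusions of the single-product theorem have different ranges of validity:

- Interpolation is guaranteed by the one-sided divergences, whatever the number of products.
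- Monotonicity extends to two products only for the variation distance, and it does not extend to three.
- For regular instances, stabilization becomes easier as products are added.

Our counterexamples to monotonicity for one-sided divergences use dependent demands. We do not know whether independence restores monotonicity. We have also not treated budget constraints, several periods, or the maximal effective subsets of Rahimian et al. (2017).

## A Appendix

### A.1 Notation and Preliminary Results

We use three standard facts.

**(F1)** On a compact metric space, the divergence is jointly convex and weakly lower semicontinuous in $(\mathbb P,\mathbb P_0)$. It does not increase when the same Markov kernel is applied to both distributions (Liese and Vajda, 2006; Liero et al., 2018, Section 2).

**(F2)** A real function on a product of compact convex sets has a saddle point if it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second (Sion, 1958).

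**(F3)** Suppose that finite convex functions on $\mathbb R^n$ converge pointwise to a finite convex function whose set of minimizers is nonempty and bounded. Then their minimizers approach that set. This follows from convexity and locally uniform convergence.

Put

$$r_i=1-Q_i,\qquad y_i=(a_i+b_i)(x_i-x_i^{\rm rob}),\qquad Y_i=(a_i+b_i)(\xi_i-x_i^{\rm rob}).$$

Define

$$(A_i,B_i)=\begin{cases}\big(a_i(\xi_i-\underline\xi_i),\ b_i(\bar\xi_i-\xi_i)\big)&\text{under (C1)},\\ \big(a_i(\xi_i-\underline\xi_i),\ -b_i(\xi_i-\underline\xi_i)\big)&\text{under (C2)},\\ \big(-a_i(\bar\xi_i-\xi_i),\ b_i(\bar\xi_i-\xi_i)\big)&\text{under (C3)}.\end{cases}$$

These functions are affine and nonnegative on $\Omega_i$, and $A_i-B_i=Y_i$. Each vanishes at an endpoint of $\Omega_i$. We denote such endpoints by $\xi_i^A$ and $\xi_i^B$, respectively.

From now on $y$ is the decision variable, so the robust order is $y=0$. After dropping an additive constant,

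$$h=\sum_i\max\{r_iy_i-A_i,\,-Q_iy_i-B_i\},\qquad M(y)=\sum_i\max\{r_iy_i,\,-Q_iy_i\}.$$

Consequently,

$$G_y=\sum_i\min\{A_i+(-y_i)_+,\ B_i+(y_i)_+\},\qquad f_\gamma(y)=M(y)-\inf_{\mathbb P\in\mathcal P_\gamma}\mathbb E_{\mathbb P}G_y.\tag{7}$$

We record four consequences.

- If $y_i\ge0$, the $i$th term of $G_y$ equals $A_i$ on $\{Y_i\le y_i\}$ and $B_i+y_i$ on $\{Y_i\ge y_i\}$.
- If $y_i>0$, then $Y_i\le0$ on $\{G_y=0\}$.
- The set $\{G_y=0\}$ is nonempty. It is Lebesgue-null unless $G_y\equiv0$.
- Under (A2), if some product is not flat, the distribution of $G_0=G^{\rm rob}$ has no atoms.

Exchanging $(A_i,r_i,y_i,Y_i)$ with $(B_i,Q_i,-y_i,-Y_i)$ preserves this structure. We call this *reflecting* product $i$.

Moving $x_i$ to the nearest point of $\Omega_i$ lowers the cost by a positive constant whenever $x_i\notin\Omega_i$. We may therefore minimize over all of $\mathbb R^n$, and all optimal orders lie in $\Omega$.

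To obtain compactness, we add the point $\infty$ to each unbounded $\Omega_i$. We extend $A_i,B_i,Y_i,G_y$ by continuity, allowing infinite values. This leaves $f_\gamma$ unchanged, because mass at infinity is singular and can be moved to a finite zero of $G_y$.

**Lemma 1.** *Let $\gamma,\eta\ge0$. The function $f_\gamma(y)+\eta|y|^2/2$ has a nonempty compact set of minimizers. There is one $\mathbb P\in\mathcal P_\gamma$ that is a worst-case distribution at every minimizer $y$ and satisfies*

$$\mathbb P\{Y_i>y_i\}\le r_i+\eta y_i\le\mathbb P\{Y_i\ge y_i\}\qquad\text{for all }i.\tag{8}$$

*If $y\ne0$, then $\mathbb E_{\mathbb P}G_y>0$. Conversely, if a worst-case distribution at $y$ satisfies (8), then $y$ is a minimizer.*

*Proof.* The objective is finite and convex. It is coercive because it dominates the nominal expected cost. Choose a compact box containing its minimizers in the interior.

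We have $|G_y-G_0|\le\sum_i|y_i|$, and a worst-case distribution satisfies $\mathbb E_{\mathbb P}G_y\le\mathbb EG_y$. For $y$ in the box, we may therefore restrict $\mathcal P_\gamma$ by $\mathbb E_{\mathbb P}G_0\le R$, with $R$ large. The restricted set is convex and weakly compact by (F1). Now apply (F2) to

$$M(y)-\mathbb E_{\mathbb P}G_y+\eta|y|^2/2.$$

The resulting $\mathbb P$ forms a saddle point with every minimizer.

For fixed $\mathbb P$, the displayed function is convex and separable in $y$. Its subdifferential in $y_i$ is

$$r_i+\eta y_i-\big[\mathbb P\{Y_i>y_i\},\ \mathbb P\{Y_i\ge y_i\}\big].$$

This gives (8) and the converse. Finally, if $y\ne0$ and $\mathbb E_{\mathbb P}G_y=0$, then $f_\gamma(y)=M(y)>M(0)\ge f_\gamma(0)$, so $y$ is not a minimizer. ∎

**Lemma 2.** *For every $y$, $\inf_{\mathbb P\in\mathcal P_\gamma}\mathbb E_{\mathbb P}G_y\to0$ as $\gamma\uparrow\bar\gamma$.*

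*Proof.* For $0<\theta<1$, consider $\theta\mathbb P_0+(1-\theta)\mathbb P_0(\,\cdot\mid G_y<\theta)$. Its expected gap tends to zero with $\theta$. Its density with respect to $\mathbb P_0$ is bounded and at least $\theta$, so its divergence is finite. If $\bar\gamma<\infty$, the divergence is at most $\tilde\phi(\theta)<\bar\gamma$. ∎

Fix $y$ and $\gamma$. We say that $\mathbb P=Z\mathbb P_0+\mathbb P_s$ is *certified* by real numbers $\lambda>0$ and $\nu\le c$ if $I(\mathbb P)=\gamma$ and

$$\nu-G_y/\lambda\in\partial\phi(Z)\ \text{a.s.},\qquad \mathbb P_s\{G_y>0\}=0,\qquad \mathbb P_s=0\ \text{unless }\nu=c.\tag{9}$$

**Lemma 3.** *Let $\mathbb P_0$ satisfy (A2) or have finite support.*

*(a) Suppose that $\mathbb P$ is certified by $(\lambda,\nu)$. Then it is a worst-case distribution at $y$, and every worst-case distribution at $y$ is certified by the same pair. Moreover, $f_{\gamma'}(y)\le f_\gamma(y)+\lambda(\gamma'-\gamma)$ for all $\gamma'\ge0$.*

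*(b) Let $\gamma>0$, and suppose that (A2) holds or $c<\infty$. Then every worst-case distribution with $\mathbb E_{\mathbb P}G_y>0$ is certified by some pair.*

*Proof.* Write $G=G_y$.

(a) For a distribution $\mathbb P'=Z'\mathbb P_0+\mathbb P_s'$ with finite divergence,

$$\frac{\mathbb E_{\mathbb P'}G}{\lambda}+I(\mathbb P')=\nu+\mathbb E\big[\phi(Z')-(\nu-G/\lambda)Z'\big]+\int(c-\nu+G/\lambda)\,d\mathbb P_s'.$$

The first integrand is minimized pointwise by $Z'=Z$. The last integral is nonnegative and vanishes for $\mathbb P$. Hence

$$\mathbb E_{\mathbb P'}G\ge\mathbb E_{\mathbb P}G+\lambda\big(\gamma-I(\mathbb P')\big),$$

with equality only if $\mathbb P'$ satisfies (9). All three assertions follow.

(b) Extend $I$ to finite nonnegative measures by the same formula. Let $w(s,m)$ be the infimum of $\int G\,d\mu$ over measures of mass $m$ with $I(\mu)\le s$. This function is convex and nonnegative. It is finite near $(\gamma,1)$, as $\mu=m\mathbb P_0$ shows. It therefore has a subgradient $(-\lambda,\beta)$ there, and $\lambda\ge0$ because $w$ is nonincreasing in $s$.

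The subgradient inequality gives $\lambda(\gamma-I(\mathbb P))=0$. It also shows that $\mathbb P$ minimizes

$$\int G\,d\mu+\lambda I(\mu)-\beta\mu(\Omega)$$

over measures with finite divergence.

If $\lambda=0$, then $\mathbb P$ minimizes the expected gap among all distributions with finite divergence. That infimum is zero. Under (A2) this follows from Lemma 2. When $c<\infty$, it follows by mixing $\mathbb P_0$ with a point mass at a zero of $G$. So $\lambda>0$ and $I(\mathbb P)=\gamma$. Put $\nu=\beta/\lambda$.

For a rational $t>0$, replace $Z$ by $t$ on the set where this lowers $\phi(Z)-(\nu-G/\lambda)Z$. By minimality, that set is null. This proves the inclusion in (9).

If $c=\infty$, then $\mathbb P_s=0$ and we are done. If $c<\infty$, adding a point mass at a zero of $G$ shows that $\nu\le c$. Deleting $\mathbb P_s$ shows that $\int(c-\nu+G/\lambda)\,d\mathbb P_s\le0$, which gives the rest of (9). ∎

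Under (A2), suppose that a certified $\mathbb P$ satisfies (8). If $y_i>0$, its singular part lies in $\{Y_i\le0\}$. Therefore

$$\mathbb E[Z;Y_i>y_i]\le r_i+\eta y_i,\qquad\text{with equality if }y_i>0.\tag{10}$$

**Lemma 4.** *Let $\phi$ be one-sided, let $\gamma>0$ and $\eta\ge0$, and let $(y,\mathbb P)$ be as in Lemma 1.*

*(a) If $\mathbb E_{\mathbb P}G_y>0$, then $\mathbb P$ is certified by a pair $(\lambda,c)$, and $Z\le1$ a.s.*

*(b) Each $y_i$ lies between $0$ and $y_i^{\rm neut}$.*

*Proof.* (a) Lemma 3 gives a certifying pair $(\lambda,\nu)$. Since $G_y>0$ a.s. and $\partial\phi(t)=\{c\}$ for $t>1$, we have $Z\le1$. Since $I(\mathbb P)=\gamma>0$, we have $\mathbb P\ne\mathbb P_0$. So $\mathbb P_s\ne0$ and $\nu=c$.

(b) If $y_i>0$, part (a) and (10) give

$$r_i\le\mathbb E[Z;Y_i>y_i]\le\mathbb P_0\{Y_i>y_i\}.$$

Hence $y_i\le y_i^{\rm neut}$. By reflection, $y_i<0$ implies $y_i\ge y_i^{\rm neut}$. ∎

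For $\phi(t)=|t-1|$, part (a) gives (4) with $\tau=2\lambda$.

### A.2 Proofs of Section 3 (Characterization of Optimal Solution)

#### A.2.1 Proof of Theorem 1

*Necessity in (ii).* Apply Lemma 1 with $\eta=0$ and then Lemma 3(b). This gives (3a) and (3b). Conditions (3c) and (3d) are (10) and its reflection.

*Sufficiency in (ii).* Put

$$\alpha_i=Q_i-\mathbb E[Z;Y_i<y_i],\qquad \beta_i=r_i-\mathbb E[Z;Y_i>y_i].$$

These numbers are nonnegative, and $\alpha_i+\beta_i=m:=1-\mathbb EZ$ for every $i$. Let $\mathbb P_s=0$ if $m=0$. Otherwise let

$$\mathbb P_s=m\bigotimes_{i=1}^n\frac{\alpha_i\delta_{\xi_i^A}+\beta_i\delta_{\xi_i^B}}{m}.$$

If $\alpha_i>0$, then $y_i\ge0$ by (3d). At $\xi_i^A$, the $i$th term of $G_y$ then vanishes and $Y_i\le y_i$. The reflected statement holds if $\beta_i>0$.

It follows that $\mathbb P=Z\mathbb P_0+\mathbb P_s$ is certified, with $\mathbb P\{Y_i\le y_i\}\ge Q_i$ and $\mathbb P\{Y_i\ge y_i\}\ge r_i$. By Lemmas 3(a) and 1, $y$ is optimal. This argument also applies when $y=0$ or $\gamma=0$.

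*Uniqueness.* For $\gamma=0$ the problem separates, and each quantile $F_i^{-1}(Q_i)$ is unique.

Let $\gamma>0$, and suppose that the optimal set contains a segment. Choose distinct points $y,y'$ on it with the same sign pattern. After reflecting and relabeling, we may assume that $y,y'\ge0$ and $0<y_i<y_i'$ for some $i$. The distribution of Lemma 1 is certified at $y$ by some $(\lambda,\nu)$ and at $y'$ by some $(\lambda',\nu')$. By (10),

$$\mathbb E[Z;Y_i>y_i]=\mathbb E[Z;Y_i>y_i']=r_i>0.$$

Thus $Z=0$ a.s. on the strip $\{y_i<Y_i<y_i'\}$. The strip has positive probability, because the range of $Y_i$ contains a nonpositive value and values above $y_i'$. Hence $\partial\phi(0)\ne\emptyset$, so $\sigma=\phi'(0)$ is finite. Define

$$T=G_y-\lambda(\nu-\sigma),\qquad T'=G_{y'}-\lambda'(\nu'-\sigma).$$

By (9), both functions are a.s. nonnegative where $Z=0$ and nonpositive where $Z>0$. Continuity and (A2) give three facts about finite points of $\Omega$:

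- $TT'\ge0$ everywhere;
- $T,T'\ge0$ on the closed strip;
- $T,T'\le0$ at some point $\zeta$ with $Y_i(\zeta)>y_i'$.

Restrict to the line on which $\xi_j=\xi_j^A$ for all $j\ne i$. The other terms of both gaps vanish there. So $T,T'\le0$ on this line at $\xi_i=\zeta_i$. The same holds at $\xi_i=\xi_i^A$, where both gaps are zero.

By the intermediate value theorem, $T+T'$ has a zero on each of the pieces $\{Y_i\le y_i\}$ and $\{Y_i\ge y_i'\}$ of the line. At such a zero, $TT'\ge0$ forces $T=T'=0$. But $T'-T$ is constant on each piece, and the two constants differ by $y_i'-y_i>0$. This is a contradiction.

*The limit.* By Lemma 2, $f_\gamma\to M$ pointwise as $\gamma\uparrow\bar\gamma$. Since $0$ is the unique minimizer of $M$, (F3) gives $y_\gamma^*\to0$. ∎

#### A.2.2 Proof of Theorem 2

*All products are flat.* Here $G_0\equiv0$. By Lemma 1, $y=0$ is optimal exactly when some $\mathbb P\in\mathcal P_\gamma$ satisfies (8) at $y=0$.

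If $b_i=0$, then $Y_i>0$ a.s. If $a_i=0$, then $Y_i<0$ a.s. So (8) implies $\mathbb EZ\le\rho:=\min_i\rho_i$. Jensen's inequality gives $I(\mathbb P)\ge\tilde\phi(\rho)$. The distribution $\rho\mathbb P_0+(1-\rho)\delta_{x^{\rm rob}}$ satisfies (8) and attains this bound. Finally, $\tilde\phi(\rho)<\tilde\phi(0)=\bar\gamma$.

*Some product is not flat.* For $s>0$ we have $c-s\in\partial\phi(\psi(s))$. Outside a countable set of $s$, the function $\psi$ is continuous and $\psi(s)$ is the only point with this property. Also, $\psi$ is nonincreasing, $\psi(\infty)=0$, and $\psi(0+)\ge1$. Equality $\psi(0+)=1$ holds exactly when $\phi$ is one-sided. In that case $Z_\lambda\le1$, so $Z_\lambda$ is integrable in both parts of the theorem.

Put $\Gamma(\lambda)=\mathbb E\tilde\phi(Z_\lambda)$. Since $\psi(s)$ minimizes $\tilde\phi(t)+st$, comparison with $t=1$ gives the upper bound in

$$\tilde\phi'(1)(Z_\lambda-1)\le\tilde\phi(Z_\lambda)\le G_0/\lambda.\tag{11}$$

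The lower bound follows from convexity. So $\Gamma$ is finite.

Because $G_0$ has no atoms, dominated convergence shows that $\Gamma$ and the left sides of (1) are continuous in $\lambda$. As $\lambda\downarrow0$, we have $Z_\lambda\downarrow0$ and $\Gamma(\lambda)\uparrow\bar\gamma$. In particular, $\lambda^{\rm cr}>0$. Each $Z_\lambda$ is positive with positive probability, so $\Gamma(\lambda)<\bar\gamma$. Hence $\gamma^{\rm cr}<\bar\gamma$.

Condition (1) implies $\mathbb EZ_\lambda\le1$. Letting $\lambda\to\infty$, we see that $\lambda^{\rm cr}=\infty$ exactly when $\phi$ is one-sided and $x^{\rm neut}=x^{\rm rob}$. For every one-sided $\phi$, (11) gives $\Gamma(\infty)=0$.

For finite $\lambda\le\lambda^{\rm cr}$, the triple $(\lambda,c,Z_\lambda)$ satisfies (3) at $x^{\rm rob}$ and level $\Gamma(\lambda)$. By the sufficiency argument in Section A.2.1, $x^{\rm rob}$ is optimal at that level. These levels cover $[\gamma^{\rm cr},\bar\gamma)$, except possibly for the level $0$ when $\lambda^{\rm cr}=\infty$. In that case $x^{\rm neut}=x^{\rm rob}$ anyway. For $\gamma\ge\bar\gamma$ we have $f_\gamma=M$. Thus $x_\gamma^*=x^{\rm rob}$ for all $\gamma\ge\gamma^{\rm cr}$.

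Now let $\lambda>\lambda^{\rm cr}$ with $\mathbb EZ_\lambda\le1$. Complete $Z_\lambda\mathbb P_0$ to a distribution by placing the missing mass at a zero of $G_0$. This distribution is certified by $(\lambda,c)$ at $y=0$ and level $\Gamma(\lambda)$. By Lemma 3(a), every worst-case distribution there has absolutely continuous part $Z_\lambda\mathbb P_0$. Since (1) fails, none of them satisfies (8). So $x^{\rm rob}$ is not optimal at level $\Gamma(\lambda)$.

If $\mathbb EZ_{\lambda^{\rm cr}}<1$, such levels approach $\gamma^{\rm cr}$ as $\lambda\downarrow\lambda^{\rm cr}$. This proves (ii). If $\phi$ is one-sided and $\lambda^{\rm cr}<\infty$, they cover $(0,\gamma^{\rm cr})$, and $x^{\rm neut}\ne x^{\rm rob}$ settles $\gamma=0$. This proves (i). ∎

#### A.2.3 Proof of Corollary 1

Write $x=x_\gamma^*$. There is a function $0\le Z\le1$ with mean $1-\varepsilon$ that satisfies (3c) and (3d). If $x\ne x^{\rm rob}$, this follows from (4). If $x=x^{\rm rob}$, let $Z^\circ\mathbb P_0$ be the absolutely continuous part of the distribution in Lemma 1. Then $2\mathbb E(1-Z^\circ)_+\le\gamma$, so $\min\{Z^\circ,1\}$ can be scaled down to have mean $1-\varepsilon$.

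Put

$$u_i=F_i(x_i),\qquad e_i=\frac{\operatorname{Cov}(Z,\mathbf 1\{\xi_i<x_i\})}{1-\varepsilon},\qquad J_i=\Big[\frac{Q_i-\varepsilon}{1-\varepsilon},\ \frac{Q_i}{1-\varepsilon}\Big].$$

Conditions (3c) and (3d) say that $u_i\in J_i-e_i$. They also say that $u_i$ is the left endpoint if $x_i>x_i^{\rm rob}$, and the right endpoint if $x_i<x_i^{\rm rob}$. So $u_i$ is the projection of $F_i(x_i^{\rm rob})$ onto $J_i-e_i$. Since $\hat u_i$ is its projection onto $J_i$, we get $|u_i-\hat u_i|\le|e_i|$.

The centered indicators are orthogonal and have variance at most $1/4$. Bessel's inequality gives

$$(1-\varepsilon)^2\sum_ie_i^2\le\tfrac14\operatorname{Var}Z\le\tfrac14\varepsilon(1-\varepsilon).\qquad∎$$

### A.3 Proof of Section 4 (Characterization of Solution Paths)

#### A.3.1 The Positive Statements in Theorem 3(i) and (ii)

Interpolation for one-sided $\phi$ is Lemma 4(b) with $\eta=0$.

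For monotonicity, reflect the products so that $y^{\rm neut}\ge0$. Fix $0<\gamma<\gamma'$ and $\eta>0$. Let $y$ and $y'$ be the unique minimizers in Lemma 1 at these two levels, with optimal values $v$ and $v'$. Both minimizers are nonnegative by Lemma 4.

It suffices to show that $y'\le y$. We can then let $\eta\downarrow0$, using (F3) and Theorem 1(i). The comparison with level zero follows from interpolation.

Suppose that $y'\not\le y$. Then $y'\ne0$, so its distribution from Lemma 1 has positive expected gap. The same is true at $y$. Otherwise we would have $y=0$ and $v'\ge v=M(0)\ge f_{\gamma'}(0)$, which forces $y'=0$.

Lemma 4 therefore gives certifying pairs $(\lambda,c)$ and $(\lambda',c)$, with densities $Z$ and $Z'$. By Lemma 3(a),

$$v'\le v+\lambda(\gamma'-\gamma),\qquad v\le v'+\lambda'(\gamma-\gamma').$$

Adding these inequalities gives $\lambda'\le\lambda$.

*One product.* Here $y'>y$. On $\{Y>y'\}$ we have $G_{y'}/\lambda'>G_y/\lambda$. So $Z'\le Z$ there, by the monotonicity of $\partial\phi$. Then (10) gives the contradiction

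$$r+\eta y'=\mathbb E[Z';Y>y']\le\mathbb E[Z;Y>y]\le r+\eta y.\tag{12}$$

*Two products and the variation distance.* We may take $\phi(t)=|t-1|$ and $y_2'>y_2$. Put

$$\tau=2\lambda,\qquad \tau'=2\lambda',\qquad E_i=\{Y_i>y_i\},\qquad E_i'=\{Y_i>y_i'\},$$

and let $\Delta=(G_{y'}-\tau')-(G_y-\tau)$. By (4), $Z'\le Z$ where $\Delta>0$, and $Z'\ge Z$ where $\Delta<0$.

Suppose first that $y_1-y_1'\le\tau-\tau'$. On $y_1\ge0$, the first term of the gap is nondecreasing and $1$-Lipschitz in $y_1$. Since $\tau\ge\tau'$, on $E_2'$ we have

$$\Delta\ge(y_2'-y_2)+(\tau-\tau')-(y_1-y_1')_+>0.$$

This gives the contradiction (12) for product 2.

Suppose instead that $y_1-y_1'>\tau-\tau'\ge0$. Then $E_1\subset E_1'$ and $E_2'\subset E_2$. Moreover,

$$\Delta=(y_2'-y_2)+(\tau-\tau')>0\quad\text{on }E_2'\setminus E_1',$$

$$\Delta=(y_1'-y_1)+(\tau-\tau')<0\quad\text{on }E_1\setminus E_2.$$

It follows that

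$$\mathbb E[Z';E_2'\setminus E_1']\le\mathbb E[Z;E_2\setminus E_1],\qquad \mathbb E[Z';E_1'\setminus E_2']\ge\mathbb E[Z;E_1\setminus E_2].$$

Subtracting gives

$$\mathbb E[Z';E_2']-\mathbb E[Z';E_1']\le\mathbb E[Z;E_2]-\mathbb E[Z;E_1].$$

Now apply (10), noting that $y_2'>0$ and $y_1>0$. The left side is at least $r_2-r_1+\eta(y_2'-y_1')$. The right side is at most $r_2-r_1+\eta(y_2-y_1)$. This is impossible, because $y_2'>y_2$ and $y_1'<y_1$. ∎

#### A.3.2 The Negative Statements in Theorem 3(i) and (ii)

We construct examples with finitely supported nominal distributions. The next lemma turns them into regular instances.

**Lemma 5.** *Consider $n$ products satisfying (C1) and a finitely supported $\mathbb P_0$. Fix finitely many levels $\gamma\ge0$, a number $\delta>0$, and an integer $N\ge n$. There is a regular $N$-product instance whose first $n$ products have the same costs and demand intervals, and whose first $n$ optimal orders lie within $\delta$ of the original optimal set at each of these levels.*

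*Proof.* Let $K_k(\xi,\cdot)$ be the normal distribution with mean $\xi$ and covariance $k^{-1}\mathrm{Id}$, conditioned on $\Omega$. Then $\mathbb P_0K_k$ has a continuous positive density, and $\mathbb PK_k\to\mathbb P$ weakly for every $\mathbb P$. Let $f_\gamma^k$ be the objective with nominal distribution $\mathbb P_0K_k$.

Applying $K_k$ to members of $\mathcal P_\gamma$ and using (F1) gives $\liminf_kf_\gamma^k\ge f_\gamma$. Compactness and joint lower semicontinuity give $\limsup_kf_\gamma^k\le f_\gamma$. So (F3) proves the lemma for $N=n$.

Now add $N-n$ products satisfying (C1), with independent uniform demands and costs multiplied by $\theta>0$. The set of marginals of the enlarged ambiguity set on the first $n$ products is exactly the previous ambiguity set. One inclusion follows from (F1), and the other from taking product measures.

The two objectives therefore differ by $O(\theta)$, uniformly over orders in the compact demand box. As $\theta\downarrow0$, the first $n$ optimal orders converge to the unique previous optimum. ∎

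In all the examples, take

$$\Omega=[0,L]^n,\qquad W_i=2r_i,\qquad U_i=2(1-r_i),\qquad V_i=1-2r_i.$$

Then $a_i=b_i=1$, $A_i=\xi_i$, and $B_i=L-\xi_i$.

**Failure of interpolation when $\phi$ is not one-sided.** Here $\phi'(1)<c$. By right continuity and (A3), there is $\theta\in(0,1)$ such that

$$\sigma_-:=\phi'(1-\theta)<\sigma_+:=\phi'(1+\theta)<c.$$

Take $n=1$, $L=2$, $\mathbb P_0=\frac12(\delta_1+\delta_2)$, and $\frac12<r<\frac{1+\theta}2$. The unique risk-neutral order is $x=1=x^{\rm rob}$. Put

$$\mathbb P=\tfrac{1-\theta}2\delta_1+\tfrac{1+\theta}2\delta_2,\qquad \gamma=I(\mathbb P).$$

For $0\le y<1$, the gaps at the two atoms are $1$ and $y$. For all small $y\ge0$, the distribution $\mathbb P$ is thus certified by

$$\lambda=\frac{1-y}{\sigma_+-\sigma_-},\qquad \nu=\sigma_++\frac y\lambda<c.$$

On an interval $[0,y_0]$ with $y_0>0$, the slope of $f_\gamma$ is therefore $r-(1+\theta)/2<0$. By convexity, every minimizer is at least $y_0$.

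Apply Lemma 5 at the levels $0$ and $\gamma$. For every number of products, it gives a regular instance that does not interpolate. By Theorem 1(i), a monotone instance interpolates. So these instances are not monotone either.

**A construction for one-sided $\phi$.** For $S\subset\{1,\dots,n\}$ and $g\ge0$, define the *scenario* $(S,g)$ as follows. Start from the vertex with $\xi_i=L$ for $i\in S$ and $\xi_i=0$ otherwise. Then move its first coordinate inward by $g$. We take $L$ large compared with all the offsets $g$ and the vectors $y$ listed below. If $y\ge0$ and the scenario has $Y_i\ge y_i$ for $i\in S$, its gap is $g+\sum_{i\in S}y_i$.

Let $\mathbb P_0$ be uniform on $K$ scenarios $(S_k,g_k)$, none of which is the origin. Suppose that $y\ge0$, $\lambda>0$, and $z\in[0,1]^K$ satisfy

$$c-\frac{g_k+\sum_{i\in S_k}y_i}{\lambda}\in\partial\phi(z_k),\qquad r_i=\frac1K\sum_{k:\,i\in S_k}z_k,\qquad \gamma=\frac1K\sum_k\tilde\phi(z_k).\tag{13}$$

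Let $\mathbb P$ put mass $z_k/K$ on scenario $k$ and the remaining mass at the origin. It is certified by $(\lambda,c)$ and satisfies (8) with $\eta=0$. Hence $(y,\mathbb P)$ is a saddle point.

Call scenario $k$ *pinned* if $0<z_k<1$ and $\phi$ is differentiable at $z_k$. Assume that some pinned scenario has $g_k>0$. Any other minimizer $y'$ also forms a saddle point with $\mathbb P$. Its gap vanishes only at vertices, so $\mathbb E_{\mathbb P}G_{y'}>0$. By Lemma 3(b), $\mathbb P$ is certified at $y'$ by some $(\lambda',\nu')$.

The singular mass at the origin forces $\nu'=c$ and $G_{y'}(0)=0$. The latter means that $y'\ge0$. Condition (8) forces $Y_i\ge y_i'$ at every scenario with $z_k>0$ and $i\in S_k$. Therefore

$$g_k+\sum_{i\in S_k}y_i'=\lambda'\big(c-\phi'(z_k)\big)\qquad\text{for every pinned }k.\tag{14}$$

In each example below, a pinned scenario with $S_k=\emptyset$ determines $\lambda'$. The other equations in (14) then determine $y'$. So the listed minimizer is unique.

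**Two products, with $\phi$ one-sided but not of variation type.** Such a $\phi$ is not affine on $(0,1)$. Choose points of differentiability $0<t_1<t_2<1$ for which $s_j=c-\phi'(t_j)$ satisfy $s_1>s_2>0$. Put

$$\lambda_1=\frac1{s_1-s_2},\qquad \lambda_2=\frac1{s_1},\qquad r=\Big(\frac{t_1+t_2}4,\ \frac{t_2}4\Big).$$

Use the four scenarios

$$(\{1\},1),\qquad(\{1,2\},0),\qquad(\emptyset,\lambda_1s_1),\qquad(\emptyset,1).$$

Substitution shows that both rows below satisfy (13), whose last equation defines $\gamma_1$ and $\gamma_2$.

| Level | $\lambda$ | $y$ | $z$ |
|---|---|---|---|
| $\gamma_1$ | $\lambda_1$ | $(\lambda_1s_2,\ 0)$ | $(t_1,\ t_2,\ t_1,\ \psi(s_1-s_2))$ |
| $\gamma_2$ | $\lambda_2$ | $(0,\ \lambda_2s_2)$ | $(t_1,\ t_2,\ \psi(\lambda_1s_1^2),\ t_1)$ |

We have $s_1-s_2<s_1<\lambda_1s_1^2$, and $\phi$ is differentiable at $t_1$. So $\psi(s_1-s_2)>t_1>\psi(\lambda_1s_1^2)$, which gives $\gamma_1<\gamma_2$. Product 2 is at its robust order at the lower level and strictly above it at the higher level.

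**Three products, with $\phi(t)=|t-1|$.** Take $r=(\frac15,\frac15,\frac1{10})$ and the five scenarios

$$(\{1\},1),\qquad(\{2\},1),\qquad(\{1,2,3\},0),\qquad(\emptyset,2),\qquad(\emptyset,1).$$

Again both rows satisfy (13).

| Level | $\lambda$ | $y$ | Gaps | $z$ |
|---|---|---|---|---|
| $\gamma_1=4/5$ | $1$ | $(1,1,0)$ | $(2,2,2,2,1)$ | $(\frac12,\frac12,\frac12,\frac12,1)$ |
| $\gamma_2=6/5$ | $1/2$ | $(0,0,1)$ | $(1,1,1,2,1)$ | $(\frac12,\frac12,\frac12,0,\frac12)$ |

Here product 3 leaves its robust order as the level increases.

For each of the last two examples, Lemma 5 gives regular instances with the same or any larger number of products in which some coordinate satisfies

$$y_{\gamma_2,i}^*>\max\{y_{\gamma_1,i}^*,\,0\}.$$

This coordinate tends to zero as $\gamma\uparrow\bar\gamma$, so it is not monotone. All pairs $(\phi,n)$ in parts (i) and (ii) are now covered. ∎

#### A.3.3 Proof of Theorem 3(iii)

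Consider a regular instance. Let $g_i=\min\{A_i,B_i\}$, so that $G_0=\sum_ig_i$. The map $\xi\mapsto g$ sends each box $O_v$ affinely and bijectively onto the same box

$$\prod_i\big[0,\ a_i(x_i^{\rm rob}-\underline\xi_i)\big],$$

and it sends $v$ to $0$. Write $\xi_v(g)$ for the inverse map.

The density $p_0$ is bounded above and away from zero. So $\mathbb P_0\{G_0<s\}$ lies between two positive multiples of $\min\{s,1\}^n$. If $c<\infty$, Tonelli's theorem gives

$$\mathbb EZ_\lambda=\int_0^\infty\mathbb P_0\big\{G_0<\lambda(c-\phi'(t))\big\}\,dt.$$

This is finite for every $\lambda>0$ if (5) holds, and infinite for every $\lambda>0$ otherwise. Under (5), Theorem 2 therefore gives stabilization.

Suppose that (5) fails and that $y=0$ is optimal at a level $0<\gamma<\bar\gamma$. Let $\mathbb P^\gamma$ be the distribution from Lemma 1. Its expected gap is positive. Otherwise it would be singular and would have divergence $\bar\gamma$. So it is certified by a pair $(\lambda,\nu)$.

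We must have $\nu<c$. This is clear if $c=\infty$. If $c<\infty$, equality would give $Z=Z_\lambda$ a.s., and $Z_\lambda$ is not integrable. Hence $\mathbb P^\gamma=Z\mathbb P_0$, and (8) gives $\mathbb P^\gamma\{Y_i<0\}=Q_i$.

Since $G_0$ has no atoms, (9) makes $Z$ almost surely a function of $G_0$. It therefore cancels from the conditional probability of $O_v$ given $g$:

$$\mathbb P^\gamma(O_v\mid g)=\frac{|O_v|\,p_0(\xi_v(g))}{\sum_w|O_w|\,p_0(\xi_w(g))}.$$

The right side is continuous in $g$, does not depend on $\gamma$, and equals $\pi_v$ at $g=0$.

Suppose that $y=0$ is optimal along a sequence $\gamma\uparrow\bar\gamma$. By Lemma 2, $\mathbb E_{\mathbb P^\gamma}\sum_ig_i\to0$ along that sequence. Hence $\mathbb P^\gamma(O_v)\to\pi_v$. Summing over the vertices with $v_i=\underline\xi_i$ gives (6).

Finally, if $\mathbb P_0$ is uniform, (6) reads $Q_i=F_i(x_i^{\rm rob})$ for all $i$. Thus, when (5) fails, no regular instance with uniform demand and $x^{\rm neut}\ne x^{\rm rob}$ stabilizes. ∎
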